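\documentclass[a4paper,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\title{Reaching the exact free energy of mirror-symmetric planar models
by iteration on the Kikuchi--Brush B~hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Descent procedures for the cluster variation method make the free
energy converge, but descent alone does not identify the limit. We
study this limit for the homogeneous B~hierarchy of Kikuchi and Brush.
We consider finite spins with finite, translation invariant
interactions on the elementary triangles of the triangular lattice,
which includes nearest neighbor models on the square lattice. We first
prove that the minima of the hierarchy converge to the exact free
energy. For mirror-symmetric models we then analyze a version of the
natural iteration in which only the row entropies are linearized.
Started from any positive product distribution, it reaches the exact
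free energy as the cluster length and the number of iterations go to
infinity, in any order and at any positive temperature. This happens in
spite of spurious minima. We exhibit a mirror-symmetric model for which
exponentially many local minima, at a fixed distance from the exact free
energy, can trap both this procedure and the ordinary natural iteration.
\end{abstract}

\maketitle

\section{Introduction}

The cluster variation method (CVM)~\cite{Kikuchi1951,An1988} replaces
the entropy of a lattice system by a finite combination of cluster
entropies. The free energy is then estimated by a minimization over the
distributions of some chosen basic clusters. The method is a standard
tool for phase diagrams~\cite{Pelizzola2005}, and it underlies
generalized belief propagation~\cite{Yedidia2005}. For planar lattices,
Kikuchi and Brush~\cite{KikuchiBrush1967} proposed two sequences of
approximations, the B and C~hierarchies, whose clusters are two rows
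thick and grow in length only. Schlijper~\cite{Schlijper} proved that
the C~hierarchy converges to the exact free energy. For the zigzag
clusters of the B~hierarchy the evidence has been
numerical~\cite{KikuchiBrush1967,PelizzolaPretti1999}.
Pretti~\cite{Pretti2005} notes that a proof is missing, and a recent
large computation~\cite{Votyakov2026} still quotes one only for the
other sequence.

Even for a convergent hierarchy a second problem remains, because the
functional is not convex. It is usually minimized by Kikuchi's natural
iteration method (NIM)~\cite{Kikuchi1974} or by a related double-loop
procedure~\cite{Yuille2002,Heskes2003}. Pretti~\cite{Pretti2005} gave a
condition under which the NIM lowers the free energy at each step, and
verified it for the B and C~hierarchies. Thus the computed free energy
has a limit. One would like to know whether this limit approaches the
true free energy as the clusters grow. The guarantees of global
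optimality known to us require a convex functional~\cite{Pakzad2005},
weak couplings~\cite{Mooij2007}, or a ferromagnet in the Bethe
approximation~\cite{Koehler2019}.

In this article we address both problems for the homogeneous
B~hierarchy, with finite spins and finite interactions on elementary
triangles. In Sec.~IV we prove that the hierarchy converges. For
mirror-symmetric models, its symmetric minima decrease to the exact
value and have summable errors. Our main result is in Sec.~V, and also
assumes mirror symmetry. It concerns a member of the family of
procedures of Ref.~\cite{Heskes2003}, which we call the strip iteration
and which differs from the NIM by one term of the auxiliary functional.
Started from a positive product distribution, it reaches the exact free
energy in the limit of long clusters and many iterations. No assumption
is made on the strength or sign of the couplings, or on the decay of
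correlations. Critical points, phase coexistence and frustration are
therefore included. In Sec.~VI we show that some restriction on the
initial condition is necessary, since spurious minima can survive for
arbitrarily long clusters.

Several of our tools are borrowed. The use of two adjacent rows to
control the entropy follows Schlijper~\cite{Schlijper}, and variational
bounds from trial row distributions go back to Kramers and
Wannier~\cite{KramersWannier1941}. The telescoping of relative entropies
in Sec.~V is modeled on Arimoto's analysis of the capacity
algorithm~\cite{Arimoto1972}. The combination of Markov approximation
and Birkhoff contraction is taken from the theory of hidden Markov
measures~\cite{ChazottesUgalde2011}.

\section{The CVM free energy}

We represent the triangular lattice by the integer points $(k,r)$ with
$k\equiv r \pmod 2$. A \emph{row} is a set of constant $r$, and a
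\emph{strip} is the union of two adjacent rows. A strip has one site for
each $k$, so that its spins form a sequence $(z_k)$. Each spin takes $q$
values. In the strip made of rows $0$ and $1$ we write $x_i=z_{2i}$ for
the lower row and $y_i=z_{2i+1}$ for the upper row. We abbreviate
$(x_i,\dots,x_j)$ by $x_i^j$.

Three consecutive sites of a strip form an elementary triangle. The
hamiltonian, in units of $kT$, is the sum over all such triangles of
$h_+(z_k,z_{k+1},z_{k+2})$ or $h_-(z_k,z_{k+1},z_{k+2})$, according to
whether the triangle points up or down. We assume only that
\begin{equation}
  |h_\pm|\le J<\infty .
\end{equation}
If there is no coupling within the rows, we obtain the nearest neighbor
models on the square lattice, whose diagonals are then our rows. The
model is \emph{mirror-symmetric} if $h_+=h_-=h$. Isotropic Ising and
Potts models on both lattices are of this kind, for either sign of the
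coupling and any field.

Let $S$ denote Shannon entropy and $D$ relative entropy. For a
translation invariant measure $\mu$ on the lattice, let $e(\mu)$ and
$s(\mu)$ be the energy and the entropy per site. We use the following
standard facts~\cite{Ruelle1978}. The function $s$ is affine and upper
semicontinuous, and the exact free energy per site is
\begin{equation}
  f=\min_\mu\,[e(\mu)-s(\mu)] .
  \label{eq:exact}
\end{equation}
The minimizers are called equilibrium states.

A \emph{strip process} is a law $\pi$ for $(z_k)$ that is invariant
under the shift by two positions. We denote by $\rho$ the law of its
lower row, and put
\begin{equation}
  e(\pi)=\langle h_+\rangle+\langle h_-\rangle,\qquad
  s(\pi)=\lim_n \frac{S(x_1^n,y_1^n)}{n},\qquad
  s(\rho)=\lim_n \frac{S(x_1^n)}{n}.
\end{equation}

The basic clusters at level $L\ge1$ of the B~hierarchy consist of $2L+1$
consecutive sites of a strip. Such a cluster has a long side, made of
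$L+1$ sites of one row. In the homogeneous approximation there are two
distributions $p_+,p_-$ for $z_0^{2L}$, according to whether the long
side is below or above. The pair $p=(p_+,p_-)$ is \emph{admissible} if
the following compatibility constraints hold:
\begin{itemize}
\item the last $2L$ spins under $p_\pm$ have the same law as the first
$2L$ spins under $p_\mp$;
\item the long side $(z_0,z_2,\dots,z_{2L})$ has the same law $\nu$
under $p_+$ and $p_-$.
\end{itemize}
These imply that the first $L$ and the last $L$ spins under $\nu$ have
the same law. The entropy coefficients are $-1$ for zigzags of $2L$
sites and for row segments of $L+1$ sites, and $+1$ for row segments of
$L$ sites~\cite{KikuchiBrush1967,Pretti2005}. The CVM free energy per
site is therefore
\begin{equation}
  F_L[p]=\langle h_+\rangle+\langle h_-\rangle
  -\sum_\pm S_{p_\pm}(z_{2L}|z_0^{2L-1})+S_\nu(x_L|x_0^{L-1}).
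  \label{eq:F}
\end{equation}
We denote its minimum by $f_L$. We call $p$ \emph{symmetric} if
$p_+=p_-$, and denote by $f_L^{\rm s}$ the minimum over symmetric
admissible $p$.

An admissible $p$ extends to a strip process $\pi$ that is a Markov
chain of order $2L$. Likewise $\nu$ extends to a stationary Markov chain
of order $L$, for which we keep the same symbol. Then
\begin{equation}
  F_L[p]=e(\pi)-s(\pi)+s(\nu)\ \ge\ e(\pi)-s(\pi)+s(\rho).
  \label{eq:Fchain}
\end{equation}
The inequality holds because $\rho$ and $\nu$ agree on $L+1$ consecutive
sites, and conditioning reduces entropy. In general $\rho$ is not
Markov, and the difference between $\rho$ and $\nu$ is the only obstacle
we shall have to deal with in Sec.~V.

\section{The natural iteration and the strip iteration}

Let the model be mirror-symmetric and let $p$ be symmetric and strictly
positive. We now regard $p$ as a single distribution of $z_0^{2L}$,
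whose marginals on the first and on the last $2L$ sites coincide. Call
this marginal $p^\circ$. For a second symmetric admissible $p'$, with
averages $\langle\cdot\rangle'$, define
\begin{eqnarray}
  \bar F[p,p'] &=& 2\langle h\rangle'-2S_{p'}(z_{2L}|z_0^{2L-1})
  -\big\langle\log\nu(z_{2L}|z_0,z_2,\dots,z_{2L-2})\big\rangle' ,
  \label{eq:Fbar}\\
  \bar F_{\rm NIM}[p,p'] &=& \bar F[p,p']+2D(p'^\circ\|p^\circ).
  \label{eq:Fnim}
\end{eqnarray}
The difference $\bar F[p,p']-F_L[p']$ is a conditional relative entropy.
Hence $F_L[p']\le\bar F[p,p']\le\bar F_{\rm NIM}[p,p']$, with equalities
at $p'=p$. Both functionals are convex in $p'$, since conditional
entropy is concave. The second is strictly convex, being $-2S(p')$ plus
a linear term.

One step of the NIM is the minimization of $\bar F_{\rm NIM}[p,\cdot]$;
see Sec.~VI of Ref.~\cite{Pretti2005}. By strict convexity, the
restriction to symmetric $p'$ does not change this step. We define the
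\emph{strip iteration} $p\mapsto\hat p$ by minimizing the tighter bound
$\bar F[p,\cdot]$ over symmetric admissible $p'$. For either procedure,
convexity gives
\begin{equation}
  F_L[(1-\lambda)p+\lambda\hat p]\le F_L[p],\qquad 0\le\lambda\le1 .
  \label{eq:segment}
\end{equation}
In particular the free energy never increases.

The strip iteration has an explicit form. Consider the irreducible
matrix, indexed by words of length $2L$, whose nonzero entries are
\begin{equation}
  M(z_0^{2L-1},z_1^{2L})=e^{-h(z_{2L-2},z_{2L-1},z_{2L})}\,
  \sqrt{\nu(z_{2L}|z_0,z_2,\dots,z_{2L-2})}.
\end{equation}
Let $\Lambda$ be its Perron eigenvalue, and let
$\psi_{\rm l},\psi_{\rm r}$ be its positive eigenvectors, with scalar
product~$1$. Then
\begin{equation}
  \hat p(z_0^{2L})=\Lambda^{-1}\psi_{\rm l}(z_0^{2L-1})\,
  M(z_0^{2L-1},z_1^{2L})\,\psi_{\rm r}(z_1^{2L}),\qquad
  \bar F[p,\hat p]=-2\log\Lambda .
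  \label{eq:step}
\end{equation}
Indeed, $\bar F[p,p']+2\log\Lambda$ is twice the conditional relative
entropy of $p'(z_{2L}|z_0^{2L-1})$ with respect to
$\hat p(z_{2L}|z_0^{2L-1})$, because the terms in $\psi_{\rm r}$ cancel
by compatibility. By irreducibility it vanishes only for $p'=\hat p$.
The inner loop has thus become an eigenvector computation.

For a word $z$ of length $n\ge4L$, with rows $x$ and $y$, the Markov
extension of $\hat p$ is
\begin{equation}
  \hat\pi(z)=\Lambda^{-n}\sqrt{\nu(x)\nu(y)}\;e^{-\sum h}\times
  (\text{end factors}).
  \label{eq:pihat}
\end{equation}
The sum runs over the triangles in the word. There are two end factors,
fixed positive functions of the first $2L$ and of the last $2L$ letters
respectively. Eq.~\eqref{eq:pihat} is Kikuchi's iteration for the pair
approximation of a chain, with whole rows in the place of spins.

\section{Convergence of the hierarchy}

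\noindent{\bf Theorem 1 (convergence of the B~hierarchy):}
Let $|h_\pm|\le J$.
\begin{itemize}
\item[(a)] Every admissible $p$ satisfies $F_L[p]\ge f-4J/(L+1)$, and
$f_L\to f$.
\item[(b)] If $L_j\to\infty$ and $F_{L_j}[p^{(j)}]\to f$, then every
weak limit point of the Markov extensions $\pi^{(j)}$ is the strip
marginal of an equilibrium state.
\item[(c)] If the model is mirror-symmetric, every symmetric admissible
$p$ satisfies $F_L[p]\ge f$. Moreover $f_L^{\rm s}$ is nonincreasing and
\begin{equation}
  \sum_{L\ge1}(f_L^{\rm s}-f)\le\log q .
  \label{eq:summable}
\end{equation}
\end{itemize}
By monotonicity, Eq.~\eqref{eq:summable} gives
$f_L^{\rm s}-f\le(\log q)/L$ and also $f_L^{\rm s}-f=o(1/L)$. Part~(c)
further shows that every symmetric iterate of either procedure is a
rigorous upper bound on $f$.

\noindent{\bf Proof:} We first build a measure on the plane from a strip
process $\pi$ under which $x_1^n$ and $y_1^n$ have the same law. The
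kernel $\pi(y_1^n|x_1^n)$ defines a stationary Markov chain of row
segments, each displaced by half a spacing from the one below. These
segments fill a slanted band of width $n$. Tile the lattice with
independent copies of the band and average over the $n$ horizontal
translations. The result is a translation invariant measure $\mu$. By
affinity of $s$, and by subadditivity of $n\mapsto S(y_1^n|x_1^n)$,
\begin{equation}
  s(\mu)=\frac1n S(y_1^n|x_1^n)\ge s(\pi)-s(\rho).
\end{equation}
A set of $2l+1$ consecutive sites of a strip meets more than one band
with probability at most $l/n$. Its laws under $\mu$ and $\pi$ thus
differ by at most $l/n$ in total variation. Taking $l=1$ we obtain
\begin{equation}
  f\le e(\mu)-s(\mu)\le e(\pi)-s(\pi)+s(\rho)+\frac{4J}{n}.
  \label{eq:stack}
\end{equation}

For the Markov extension of an admissible $p$ we can take $n=L+1$.
Together with Eq.~\eqref{eq:Fchain}, this gives the lower bound in~(a).
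In the situation of~(b), the corresponding measures satisfy
$e(\mu_j)-s(\mu_j)\to f$. Their limit points are equilibrium states by
semicontinuity, and the total variation estimate proves~(b). If $p$ is
symmetric, then $\pi$ is invariant under the unit shift and its two rows
have the same law. We can then let $n\to\infty$ and obtain
$F_L[p]\ge f$.

Now let $\mu^*$ be an equilibrium state, with strip marginal $\pi^*$ and
row law $\rho^*$. Put $c_n=S_{\pi^*}(y_1^n|x_1^n)$. A parallelogram of
$N$ rows of $jn$ sites has entropy at most $jn\log q+(N-1)jc_n$. Hence
\begin{equation}
  c_n\ge n\,s(\mu^*),\qquad\text{and so}\qquad
  e(\pi^*)-s(\pi^*)+s(\rho^*)\le f .
  \label{eq:tworow}
\end{equation}
The marginals $p^*$ of $\pi^*$ are admissible at every level. As
$L\to\infty$, the conditional entropies in Eq.~\eqref{eq:F} tend to the
entropy rates, so $F_L[p^*]\to e(\pi^*)-s(\pi^*)+s(\rho^*)$. This
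completes~(a).

It remains to finish~(c). The Markov extension of a symmetric admissible
$p$ is symmetric and admissible at level $L+1$. In passing to that
level, the energy and the strip entropy are unchanged, while the last
term of Eq.~\eqref{eq:F} cannot increase. Thus
$f_{L+1}^{\rm s}\le f_L^{\rm s}$.

The glide reflection $(k,r)\mapsto(k+1,1-r)$ preserves the hamiltonian.
Averaging $\mu^*$ with its image, we may assume that $\pi^*$ is
invariant under the unit shift. Then
$2S(z_{2L}|z_0^{2L-1})\ge S(z_{2L},z_{2L+1}|z_0^{2L-1})$, whence
$F_L[p^*]\le e(\mu^*)-(c_{L+1}-c_L)$. Summing and using
Eq.~\eqref{eq:tworow}, we find
\begin{equation}
  \sum_{L=1}^{n-1}(f_L^{\rm s}-f)\le(n-1)s(\mu^*)-c_n+c_1
  \le c_1\le\log q .\qquad\blacksquare
\end{equation}

\section{Convergence of the iteration to the exact free energy}

\noindent{\bf Theorem 2 (global convergence):}
Let the model be mirror-symmetric, with $|h|\le J$. Let $p_0$ be the
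product of $2L+1$ copies of a single-spin distribution whose
probabilities are all at least $\delta>0$. Let $p_t$ be the result of
$t$ steps of the strip iteration, and put
\begin{equation}
  T=\Big\lfloor\sqrt{\log L/(8J+1)}\Big\rfloor .
\end{equation}
There is an absolute constant $L_0$ such that, if $L\ge L_0$ and
$T\ge1$, then for all $t\ge1$
\begin{equation}
  0\le F_L[p_t]-f\le\frac{\log(1/\delta)}{\min(t,T)}+\frac1{L^2}.
  \label{eq:main}
\end{equation}

Thus $F_L[p_t]\to f$ as $L$ and $t$ go to infinity in any manner. This
includes the usual order, in which the procedure is run to convergence
at each level. For the uniform start, accuracy $\varepsilon$ is attained
after $\lceil2(\log q)/\varepsilon\rceil$ steps at all sufficiently high
levels. By Theorem~1(b), the computed correlations converge to the exact
ones whenever the equilibrium state is unique. For instance, a
ferromagnetic Ising model in a nonzero field reaches its stable phase
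even if it is started with a magnetization of the wrong sign.

The idea of the proof is the following. If the row law $\rho$ were
Markov of order $L$, each step would obey a relative entropy inequality
that telescopes to a $1/t$ bound. We show that $\rho$ stays very close
to such a chain, uniformly over all configurations, during the first $T$
steps. After that, monotonicity preserves the accuracy already attained.

\subsection{Memory of the rows}

For a matrix $K$ with positive entries, define
\begin{equation}
  \Delta(K)=\max_{u,u',v,v'}\log\frac{K(u,v)K(u',v')}{K(u,v')K(u',v)} .
\end{equation}
This quantity is unchanged by rescaling rows or columns. It does not
increase if we pass to a submatrix, or if we add up groups of rows or of
columns. Birkhoff's contraction theorem~\cite{Birkhoff1957} states that
\begin{equation}
  \Delta(KK')\le\tanh[\Delta(K)/4]\;\Delta(K').
  \label{eq:birkhoff}
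\end{equation}

Let $\rho$ be a stationary process that gives positive probability to
every word, and let $b\ge0$. We define $\Delta_b(\rho)$ as the supremum
of $\Delta(K)$ over the matrices $K(u,v)=\rho(uwv)$. Here $w$ is a fixed
word of length $b$, while $u$ and $v$ range over the words of any two
given lengths. The quantity $\Delta_b$ is nonincreasing in $b$. Since
shortening $u$ or $v$ amounts to a summation, only long $u$ and $v$ need
to be considered. Moreover, for a letter $x$ and $|w|=b$,
\begin{equation}
  |\log\rho(x|uw)-\log\rho(x|w)|\le\Delta_b(\rho).
  \label{eq:memory}
\end{equation}
To see this, take $|u'|=|u|$. The function
$\log[\rho(x|uw)/\rho(x|u'w)]$ has oscillation at most $\Delta_b(\rho)$
in $x$. By normalization it is neither everywhere positive nor
everywhere negative, so its modulus is at most $\Delta_b(\rho)$.
Finally, $\rho(x|w)$ is an average of the $\rho(x|u'w)$.

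\noindent{\bf Lemma (one step):} Let $\hat\pi$ be given by
Eq.~\eqref{eq:pihat}, and let $\hat\rho$ be its row law. Let $\hat\nu$
be the Markov chain of order $L$ that agrees with $\hat\rho$ on $L+1$
consecutive sites. Put $A=\Delta_0(\nu)+8J$. Then
\begin{eqnarray}
  \Delta_0(\hat\rho)&\le&A, \label{eq:l1}\\
  \Delta_{mb}(\hat\rho)&\le&A\tanh^m(A/4)+4m\,\Delta_b(\nu)
  \qquad(m,b\ge1), \label{eq:l2}\\
  \Delta_b(\hat\nu)&\le&\Delta_b(\hat\rho)+4L\,\Delta_L(\hat\rho)
  \qquad(b\ge0). \label{eq:l3}
\end{eqnarray}

\noindent{\bf Proof:} For long $u$ and $v$, the end factors in
Eq.~\eqref{eq:pihat} cancel from the cross ratios. A cut between two
consecutive sites of the strip is straddled by two triangles, each
contributing at most $4J$. A gap of $2b\ge2$ sites contains $b$ sites of
each row, and no triangle meets both of its sides. Since each row enters
with exponent $1/2$,
\begin{equation}
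  \Delta_0(\hat\pi)\le A,\qquad\Delta_{2b}(\hat\pi)\le\Delta_b(\nu).
  \label{eq:stripdelta}
\end{equation}
Summing over the upper row gives Eq.~\eqref{eq:l1}.

Next consider strip words $Uw_1\cdots w_mV$, where each block $w_j$ has
$2b$ letters. Fix a reference letter. Let $[W]$ be the
$\hat\pi$-probability of the word of the same total length that has the
indicated blocks $W$ in their places and the reference letter elsewhere.
Apply the second bound in Eq.~\eqref{eq:stripdelta} with $w_1$ as the
gap. It shows that
\[
  [Uw_1\cdots w_mV]\quad\text{and}\quad
  \frac{[Uw_1]\,[w_1\cdots w_mV]}{[w_1]}
\]
differ by a factor within $e^{\pm\Delta_b(\nu)}$. Repeating this with
$w_2,\dots,w_m$ as the gap, we find that $[Uw_1\cdots w_mV]$ equals
\begin{equation}
  [Uw_1]\,\frac{[w_1w_2]}{[w_1]}\cdots
  \frac{[w_{m-1}w_m]}{[w_{m-1}]}\,\frac{[w_mV]}{[w_m]}
  \label{eq:factor}
\end{equation}
up to a factor within $e^{\pm m\Delta_b(\nu)}$.

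Now fix the $mb$ lower-row letters of the blocks and sum over their
upper-row letters. Expression~\eqref{eq:factor} becomes the $(U,V)$
entry of a product of $m+1$ positive matrices. Each of them has
$\Delta\le A$, by the first bound in Eq.~\eqref{eq:stripdelta}. By
Eq.~\eqref{eq:birkhoff} the product has $\Delta\le A\tanh^m(A/4)$, and
the error factors add at most $4m\Delta_b(\nu)$. Summing also over the
upper-row letters of $U$ and $V$, we obtain Eq.~\eqref{eq:l2}.

Finally, take $|u|\ge L$ and expand $\hat\nu(v|uw)$ into one-letter
conditional probabilities. Only the first $L$ of them can depend on $u$,
so the others cancel from the cross ratio and we may take $|v|=L$. By
Eq.~\eqref{eq:memory}, each of these $L$ factors is within
$e^{\pm\Delta_L(\hat\rho)}$ of the corresponding factor of
$\hat\rho(v|uw)$. The cross ratio contains four such products, which
gives Eq.~\eqref{eq:l3}.~$\blacksquare$

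\subsection{Proof of Theorem 2}

Let $\pi_t,\rho_t,\nu_t$ be the three processes associated with $p_t$.
We first prove that
\begin{equation}
  \Delta_L(\rho_t)\le L^{-2}\qquad\text{for }t\le T .
  \label{eq:short}
\end{equation}
Set
\begin{equation}
  \bar A=(8J+1)T,\qquad m=\lfloor L^{1/T}\rfloor,\qquad
  \theta=\bar A\exp(-me^{-\bar A/2}).
\end{equation}
The definition of $T$ gives $\bar A\le(\log L)/T$ and
$T\le\sqrt{\log L}$. Therefore
\[
  me^{-\bar A/2}\ge\tfrac12L^{1/(2T)}
  \ge\tfrac12\exp\big(\tfrac12\sqrt{\log L}\big),
\]
which grows faster than any power of $\log L$. Hence there is an
absolute constant $L_0\ge4$ such that
\begin{equation}
  (21L^2)^T\theta\le L^{-2}\qquad\text{for }L\ge L_0 .
  \label{eq:theta}
\end{equation}

Put $\eta_t=\Delta_{m^t}(\rho_t)$. For $t\le T$ we have $m^t\le L$, so
that $\Delta_L(\rho_t)\le\eta_t$. We show by induction on $t\le T$ that
\begin{equation}
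  \Delta_0(\nu_t)\le(8J+1)t,\qquad\eta_t\le(21L^2)^t\theta .
  \label{eq:induction}
\end{equation}
Both quantities vanish at $t=0$. Assume the bounds for some $t<T$, and
apply the Lemma with $\nu=\nu_t$. Then $A\le\bar A$. Since
$\tanh(\bar A/4)\le1-e^{-\bar A/2}$, we have $A\tanh^m(A/4)\le\theta$.
Eq.~\eqref{eq:l3} for the pair $\rho_t,\nu_t$ gives
$\Delta_{m^t}(\nu_t)\le5L\eta_t$; at $t=0$ both sides are zero. By
Eq.~\eqref{eq:l2},
\begin{equation}
  \eta_{t+1}\le\theta+20mL\,\eta_t\le(21L^2)^{t+1}\theta\le L^{-2}.
\end{equation}
Eqs.~\eqref{eq:l1} and~\eqref{eq:l3} then give
$\Delta_0(\nu_{t+1})\le\Delta_0(\nu_t)+8J+4/L$. This closes the
induction, and Eq.~\eqref{eq:short} follows.

We now compare the iterates with an equilibrium state. Let $\pi^*$ and
$\rho^*$ be as in Eq.~\eqref{eq:tworow}, and define
\begin{equation}
  \phi_t=\big\langle\log\nu_t(x_L|x_0^{L-1})\big\rangle_{\rho^*}.
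\end{equation}
Then $\phi_t\le0$ and $\phi_0\ge\log\delta$. Let $\Lambda_t$ be the
Perron eigenvalue in the step from $p_t$ to $p_{t+1}$. Denote by $D_n$
the relative entropy on $2n$ consecutive strip sites, or on the $n$
lower-row sites among them. Both rows of $\pi^*$ have law $\rho^*$, so
Eq.~\eqref{eq:pihat} yields
\begin{equation}
  \lim_n\frac1nD_n(\pi^*\|\pi_{t+1})
  =e(\pi^*)-s(\pi^*)-\phi_t+2\log\Lambda_t .
  \label{eq:dstrip}
\end{equation}
For $t<T$, Eqs.~\eqref{eq:memory} and~\eqref{eq:short} yield
\begin{equation}
  \liminf_n\frac1nD_n(\rho^*\|\rho_{t+1})
  \ge-s(\rho^*)-\phi_{t+1}-L^{-2}.
  \label{eq:drow}
\end{equation}
Marginalization does not increase relative entropy. The right hand side
of Eq.~\eqref{eq:dstrip} is thus at least that of Eq.~\eqref{eq:drow}.
Using also Eqs.~\eqref{eq:step} and~\eqref{eq:tworow}, we obtain
\begin{equation}
  F_L[p_{t+1}]\le-2\log\Lambda_t\le f+\phi_{t+1}-\phi_t+L^{-2}.
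\end{equation}
Sum over the first $t\le T$ steps. Since the free energy never
increases,
\begin{equation}
  t\,(F_L[p_t]-f)\le\phi_t-\phi_0+tL^{-2}\le\log(1/\delta)+tL^{-2}.
\end{equation}
For $t>T$ we use $F_L[p_t]\le F_L[p_T]$. The lower bound in
Eq.~\eqref{eq:main} is Theorem~1(c).~$\blacksquare$

\section{A particular case with spurious minima}

One might hope that all local minima become accurate as $L$ grows, so
that descent alone would explain Theorem~2. This is false, even for a
model without a phase transition. Let each spin be a pair of bits,
$z_k=(\alpha_k,\beta_k)\in\mathbb F_2^2$, and consider the
mirror-symmetric interaction
\begin{equation}
  h(z_{k-2},z_{k-1},z_k)=Jg_k,\qquad
  g_k=\beta_k+\alpha_{k-1}+\alpha_{k-2}\bmod2,\qquad J>0 .
  \label{eq:model}
\end{equation}
The bit $\beta$ at the site $(k,r)$ enters just two triangles. Summing
over it gives $1+e^{-2J}$ if the $\alpha$ bits at $(k-1,r\pm1)$ agree,
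and $2e^{-J}$ otherwise. We are left with independent vertical Ising
chains, so that
\begin{equation}
  f=-2\log(1+e^{-J})<0 .
\end{equation}

\noindent{\bf Theorem 3 (spurious minima):} Consider the
model~\eqref{eq:model} with any $J>0$. For all sufficiently large $L$,
the functional $F_L$ has at least $2^L/(2L)$ local minima with $F_L=0$.
They lie on the boundary of the admissible set and need not be strict.
Every neighborhood of each of them contains a strictly positive
symmetric $p_0$ from which the NIM and the strip iteration both satisfy
$F_L[p_t]\ge0$ for all $t$.

The minima are states in which each row obeys a parity check spanning
the whole cluster. Apart from events of very high energy, a defect of
the strip violates at least three such checks. The CVM counts these
violations as independent in the row entropy, which it subtracts, and so
it assigns a negative entropy to the defect.

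\noindent{\bf Proof:} \emph{Frozen states.} Let $\zeta$ be the delay
along the strip, $(\zeta z)_k=z_{k-1}$. We use the set of polynomials
$\mathcal U=\{1,\ \zeta+\zeta^2,\ 1+\zeta+\zeta^2\}$ over $\mathbb F_2$.
All the polynomials $u+\zeta^nv$, with $u,v\in\mathcal U$ and $n\ge1$,
are nonzero. Choose an irreducible polynomial $P$ of degree $L$ that
divides none of those with $n\le L^3$. This requirement excludes at most
$9L^3(L^2+1)$ of the $(1+o(1))2^L/L$ irreducible polynomials of degree
$L$. For large $L$ at least $2^L/(2L)$ choices remain.

Put $Q(\zeta)=P(\zeta^2)=P(\zeta)^2$, and define the syndromes
$\sigma_k=(Qz)_k=(\sigma_k^\alpha,\sigma_k^\beta)$. Each $\sigma_k$ is a
function of the long side of a basic cluster. Moreover,
\begin{equation}
  Qg=\sigma^\beta+(\zeta+\zeta^2)\sigma^\alpha .
  \label{eq:syndrome}
\end{equation}
The sequences with $\sigma=0$ and $g=0$ form a shift invariant group $G$
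of $4^L$ elements. Any $L$ consecutive spins of a row determine that row
through $\sigma=0$, and then the other row through $g=0$. They are
therefore uniformly distributed under the uniform law on $G$.

Let $p^G$ be the marginal of this law on a basic cluster. All the terms
of Eq.~\eqref{eq:F} vanish, so $F_L[p^G]=0$. The support of the
long-side marginal determines $P$, so different choices of $P$ give
different states.

\emph{Weight of the defects.} Give a strip word the weight
$\prod_ke^{-Jg_k}$, times a factor $\omega>0$ for each nonzero syndrome.
A word is determined by its first $2L+2$ letters and by its later
syndromes. By Eq.~\eqref{eq:syndrome}, the state
\[
  \xi_k=(g_{k-2L+1}^{\,k},\ \sigma^\alpha_{k-1},\ \sigma^\alpha_k)
\]
and the syndrome $\sigma_{k+1}$ determine $\xi_{k+1}$. The exponential
growth rate of the total weight of the words is thus at most
$\log\lambda(\omega)$, where $\lambda(\omega)$ is the spectral radius of
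a finite transfer matrix $N(\omega)$ on these states.

Call \emph{excursion} a path that leaves the zero state and stops at its
first return. Let $R(\omega)$ be the total weight of all excursions. A
path with vanishing syndromes that avoids the zero state has, after its
first two steps, a nonzero $g_k$ in every $2L$ consecutive positions.
The restriction of $N(0)$ to the nonzero states therefore has spectral
radius less than $1$. It follows that $R$ is a convergent power series
for small $\omega$.

Let $\chi(0)=1$, and for $\xi\ne0$ let $\chi(\xi)$ be the total weight
of the paths from $\xi$ to their first visit to zero. For small
$\omega>0$ the vector $\chi$ is finite and positive, and
$N\chi\le(1+R)\chi$. Hence $\lambda\le1+R$.

On an excursion, Eq.~\eqref{eq:syndrome} is an identity between
polynomials. With a single nonzero syndrome it would say that $Q$
divides an element of $\mathcal U$, which is impossible for $L\ge2$.
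With two nonzero syndromes, at distance $n$, it says that $Q$ divides
some $u+\zeta^nv$, so that $n>L^3$. There are at most nine such
excursions for each $n$, and each has at least $(n-2)/(2L)$ nonzero
values of $g$. For large $L$, the coefficient of $\omega^2$ in $R$ is
thus at most
\begin{equation}
  9\sum_{n>L^3}e^{-J(n-2)/(2L)}\le e^{-JL^2/4}.
\end{equation}
For all sufficiently small $\omega$, depending on $L$, $J$ and $P$, we
conclude that
\begin{equation}
  \log\lambda(\omega)\le2e^{-JL^2/4}\omega^2 .
  \label{eq:lambda}
\end{equation}

\emph{Local minimality.} Let $p$ be admissible, not necessarily
symmetric. Let $\epsilon$ be the probability of a nonzero syndrome,
which is the same in both rows. Suppose that $\nu(w)\ge4^{-L}/2$ for
every word $w$ of length $L$, as is true near $p^G$. If $\epsilon=0$,
both entropy rates in Eq.~\eqref{eq:Fchain} vanish and $F_L[p]\ge0$. If
$\epsilon>0$, then
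\begin{equation}
  s(\nu)\ge\sum_w\nu(w,\sigma\ne0)\log\frac{\nu(w)}{\nu(w,\sigma\ne0)}
  \ge\epsilon\log\frac{4^{-L}}{2\epsilon}.
\end{equation}
The Gibbs inequality for the weighted words gives
\begin{equation}
  e(\pi)-s(\pi)\ge2\epsilon\log\omega-2\log\lambda(\omega).
\end{equation}
Choose $\omega^2=16\cdot4^L\epsilon$. Eq.~\eqref{eq:lambda} applies if
$\epsilon$ is at most some $\epsilon_0>0$. Adding the last two
inequalities, we obtain for large $L$
\begin{equation}
  F_L[p]\ge\epsilon\,\big(\log8-64\cdot4^Le^{-JL^2/4}\big)\ge\epsilon,
  \qquad0\le\epsilon\le\epsilon_0 .
  \label{eq:barrier}
\end{equation}
Thus $p^G$ is a local minimum.

\emph{Trapping.} Call a symmetric $p$ invariant if it is unchanged when
any element of $G$, restricted to the cluster, is added to the
configuration. Such a $p$ has $\nu(w)=4^{-L}$ for all $w$ of length $L$.

Both procedures preserve invariance. Indeed, let $p$ be invariant, and
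add to a configuration with law $p'$ an independent uniform element of
$G$. This preserves compatibility, because $G$ is shift invariant. It
leaves the linear terms of $\bar F$ and $\bar F_{\rm NIM}$ unchanged,
and by concavity it cannot decrease their entropy terms. Since the
minimizer is unique, it must be invariant.

Take for $p_0$ a mixture of $p^G$ with a small amount of the uniform
distribution. It is positive and invariant, and by continuity it has
$\epsilon<\epsilon_0$ and $F_L<\epsilon_0$. By Eq.~\eqref{eq:segment},
$F_L<\epsilon_0$ on the whole polygonal line through the iterates. This
line consists of invariant distributions, so by Eq.~\eqref{eq:barrier}
it never meets the set $\epsilon=\epsilon_0$. Hence
$\epsilon<\epsilon_0$ and $F_L\ge0$ at every step.~$\blacksquare$

\section{Conclusions}

We have proved that the homogeneous B~hierarchy converges to the exact
free energy, for finite spins with finite interactions on elementary
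triangles. For mirror-symmetric models we have also shown that an
explicit descent procedure attains this limit from any positive product
distribution, at any positive temperature. Descent alone does not
explain this, since Theorem~3 gives a model in the same class with
spurious minima at all high levels. The proof uses instead the fact that
the rows keep a short memory long enough for the free energy to become
accurate.

Some questions remain open. Theorem~2 concerns the strip iteration, and
we have not proved it for the ordinary NIM. The additional term in
Eq.~\eqref{eq:Fnim} is expected to make the NIM slower by a factor of
order $L$, which is more steps than our memory estimate can follow. The
NIM does inherit the bound~\eqref{eq:main} if it is started from an
iterate of the strip iteration. We have no analogue of Theorem~2 without
mirror symmetry, because the equality of the two row marginals then
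requires Lagrange multipliers. Finally, the error we guarantee for the
limit of the iteration is only of order $(\log L)^{-1/2}$, whereas the
symmetric minimum has error $o(1/L)$. We do not know how much of this
gap is real.

\begin{thebibliography}{99}

\bibitem{Kikuchi1951} R. Kikuchi, Phys. Rev. {\bf 81}, 988 (1951).

\bibitem{An1988} G. An, J. Stat. Phys. {\bf 52}, 727 (1988).

\bibitem{Pelizzola2005} A. Pelizzola, J. Phys. A {\bf 38}, R309 (2005).

\bibitem{Yedidia2005} J. S. Yedidia, W. T. Freeman, and Y. Weiss,
IEEE Trans. Inf. Theory {\bf 51}, 2282 (2005).

\bibitem{KikuchiBrush1967} R. Kikuchi and S. G. Brush,
J. Chem. Phys. {\bf 47}, 195 (1967).

\bibitem{Schlijper} A. G. Schlijper, Phys. Rev. B {\bf 27}, 6841 (1983);
J. Stat. Phys. {\bf 35}, 285 (1984).

\bibitem{PelizzolaPretti1999} A. Pelizzola and M. Pretti,
Phys. Rev. B {\bf 60}, 10134 (1999).

\bibitem{Pretti2005} M. Pretti, \emph{On the convergence of Kikuchi's
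natural iteration method}, J. Stat. Phys. {\bf 119}, 659 (2005);
arXiv:cond-mat/0404654.

\bibitem{Votyakov2026} E. V. Votyakov, \emph{A universal cluster
variation solver in the Hadamard basis: controlled accuracy for the
Ising model in two and three dimensions}, arXiv:2612.15298 (2026).

\bibitem{Kikuchi1974} R. Kikuchi, J. Chem. Phys. {\bf 60}, 1071 (1974).

\bibitem{Yuille2002} A. L. Yuille, Neural Comput. {\bf 14}, 1691 (2002).

\bibitem{Heskes2003} T. Heskes, K. Albers, and H. J. Kappen,
\emph{Approximate inference and constrained optimization}, in
Proceedings of UAI 2003; arXiv:1212.2480.

\bibitem{Pakzad2005} P. Pakzad and V. Anantharam,
Neural Comput. {\bf 17}, 1836 (2005).

\bibitem{Mooij2007} J. M. Mooij and H. J. Kappen,
IEEE Trans. Inf. Theory {\bf 53}, 4422 (2007).

\bibitem{Koehler2019} F. Koehler, \emph{Fast convergence of belief
propagation to global optima: beyond correlation decay}, in Advances in
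Neural Information Processing Systems 32 (2019).

\bibitem{KramersWannier1941} H. A. Kramers and G. H. Wannier,
Phys. Rev. {\bf 60}, 263 (1941).

\bibitem{Arimoto1972} S. Arimoto,
IEEE Trans. Inf. Theory {\bf 18}, 14 (1972).

\bibitem{ChazottesUgalde2011} J.-R. Chazottes and E. Ugalde, \emph{On
the preservation of Gibbsianness under symbol amalgamation}, in Entropy
of Hidden Markov Processes and Connections to Dynamical Systems
(Cambridge University Press, 2011).

\bibitem{Ruelle1978} D. Ruelle, \emph{Thermodynamic Formalism}
(Addison-Wesley, 1978), Chap.~3.

\bibitem{Birkhoff1957} G. Birkhoff,
Trans. Amer. Math. Soc. {\bf 85}, 219 (1957).

\end{thebibliography}

\end{document}
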